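\documentclass{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tA}{\mathsf A}
\newcommand{\tB}{\mathsf B}
\newcommand{\tD}{\mathsf D}

\begin{document}

\title{\textbf{On the classification of multivariate Student and Fisher-Snedecor diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine, in every dimension, the invariant densities of the reversible diffusions on $\R^d$ with affine drift and a quadratic diffusion matrix satisfying $g(x)\ge k(I+xx^{T})$ for some $k>0$. For $d=1$ this condition singles out the Student diffusions. Up to an affine map, the densities are exactly the products of factors $\prod_j(1+a_j^2)^{-\beta}e^{\gamma\arctan a_j}$, where the $a_j$ are the spectral values of an isoparametric foliation with Coxeter group of type $\tA$, $\tB$ or $\tD$, and $\gamma=0$ except in type $\tA$. The list contains the multivariate and matrix $t$ laws and the Hua-Pickrell laws, and also laws built on the inhomogeneous Clifford hypersurfaces. If $d\ge2$ and $g(x)\ge k(1+|x|^2)I$, only the symmetric multivariate Student law remains. We also solve the corresponding problem on the positive orthant, for matrices $g$ that are tangent to its faces and dominate $k(\diag(x)+xx^T)$. There the densities are products of inverted Dirichlet densities and members of one further family.

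\bigskip

\noindent\textbf{Key words.} Pearson equation, Polynomial diffusion, Student diffusion, Fisher-Snedecor diffusion, Heavy tails, Isoparametric submanifold.

\bigskip

\noindent\textbf{Mathematics Subject Classification (2020):} 60J60, 62E10, 62H05, 53C40.

\section{Introduction}

{\bf Historical roots.}
Kolmogorov \cite{Kolmogorov} noticed that a real diffusion with affine drift and quadratic squared diffusion coefficient has an invariant density from Pearson's family. There are six types of such Kolmogorov-Pearson (KP) diffusions \cite{Wong, FS}. Three have light tails. The other three, the Student, reciprocal gamma and Fisher-Snedecor diffusions, have power tails and only finitely many square integrable polynomial eigenfunctions. Avram, Leonenko and \v{S}uvak \cite{ALS} start from this list and work out the spectral theory and the statistics of the Fisher-Snedecor case. Both rest on knowing the invariant density explicitly. In several dimensions the corresponding list has been missing.

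\medskip

{\bf The multivariate problem.}
Let $g(x)$ be a symmetric matrix whose entries are polynomials of degree at most two, and let $p=e^{-V}$ be a smooth positive probability density. The operator
\begin{equation}\label{gen}
Lf=p^{-1}\operatorname{div}(p\,g\nabla f)
\end{equation}
is symmetric with respect to $p$. Its drift is affine if and only if $p$ solves the \emph{multivariate Pearson equation}
\begin{equation}\label{pearson}
g(x)\nabla V(x)=b(x),\qquad b \text{ affine}.
\end{equation}
We then call $L$ a \emph{KP diffusion}. These are the reversible members of the class of polynomial diffusions \cite{CKT, FL}, which is also studied under the name of multivariate Pearson diffusions \cite{PSD}. For $d=1$ equation \eqref{pearson} can always be integrated. For $d\ge2$ it is overdetermined, and the problem is to find out which densities occur.

\medskip

{\bf Earlier work.}
Krall and Sheffer \cite{KS} classified the planar operators whose orthogonal polynomial eigenfunctions have eigenvalues depending only on the degree. The closest work to ours is that of Bakry, Orevkov and Zani \cite{BOZ}, who removed this restriction and classified planar solutions of \eqref{pearson}. They require the polynomials to be dense in $L^2(p)$, which rules out power tails, and their classification relies on the geometry of plane curves. In higher dimension several heavy-tailed solutions are classical densities: the multivariate and matrix $t$ laws \cite{Dickey}, the Hua-Pickrell laws \cite{Hua, BO} and the inverted Dirichlet laws \cite{TG}. We know of no earlier theorem saying what else can occur. Jordan algebras, which appear below, are known to govern related light-tailed problems, namely the characterization of the Wishart and Meixner laws \cite{LW, CDS}.

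\medskip

{\bf The Student and Fisher-Snedecor conditions.}
In Table 1 of \cite{ALS} the Student type is defined by a quadratic $g$ with positive leading coefficient and negative discriminant, that is, by $g(x)\ge k(1+x^2)$. We ask the same of every linear functional of the process:
\begin{equation}\tag{S}\label{S}
\xi\cdot g(x)\xi\ \ge\ k\left(|\xi|^2+(\xi\cdot x)^2\right),\qquad x,\xi\in\R^d,
\end{equation}
for some $k>0$. This condition is invariant under affine maps, up to the value of $k$. It holds whenever the noise has independent components $\sigma_1\,dW^{(1)}_t$ and $\sigma_2X_t\,dW^{(2)}_t$, with $\sigma_1$ an invertible matrix and $\sigma_2\neq0$ a scalar, whatever other independent noise is present. A KP diffusion on $\R^d$ satisfying \eqref{S} will be called a \emph{Student diffusion}.

A KP diffusion on $(0,\infty)^d$ will be called a \emph{Fisher-Snedecor diffusion} if
\begin{equation}\tag{F}\label{F}
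x_i \text{ divides the $i$-th row of } g \text{ for each } i,\qquad g(x)\ge k\left(\diag(x)+xx^T\right)\ \text{ on } (0,\infty)^d .
\end{equation}
The first requirement is the usual tangency of the noise to the faces \cite{FL}. For $d=1$, condition \eqref{F} gives the diffusion coefficient of \cite{ALS}.

\medskip

{\bf A classification.}
We prove that the invariant densities of Student diffusions are, up to an affine map, exactly the integrable products of factors
$$\Delta(x)^{-\beta}e^{\gamma\Theta(x)},\qquad \Delta=\prod_{j=1}^r(1+a_j^2),\qquad \Theta=\sum_{j=1}^r\arctan a_j,$$
where $a_1,\dots,a_r$ are the spectral values of one of the \emph{blocks} in the following table. No symmetry and no moment of $p$ is assumed.

\begin{center}\footnotesize
\begin{tabular}{|c||p{6.1cm}|c|c|}\hline
{\sf Type} & {\sf Space} & {\sf $\Delta(x)$, up to scaling of $x$} & {\sf Skewness}\\ \hline\hline
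$\tA_0$ & $\R$ & $1+x^2$ & $\gamma\in\R$\\ \hline
$\tA_{r-1}$, $r\ge2$ & simple Euclidean Jordan algebra of rank $r$: $\R\oplus\R^n$ ($n\geq 2$), Hermitian matrices over $\R,\C,\mathbb H$, or the Albert algebra & $\det(1+x^2)$ & $\gamma\in\R$\\ \hline
$\tB_1$ & $\R^n$, $n\ge2$ & $1+|x|^2$ & $\gamma=0$\\ \hline
$\tD_2$ & $\R^n\oplus\R^{n'}$, $n,n'\ge2$ & $\prod_\pm\left(1+(|x'|\pm|x''|)^2\right)$ & $\gamma=0$\\ \hline
$\tB_2$ & space carrying a Cartan-M\"unzner quartic $\Phi$ & $1+|x|^2+\frac18(|x|^4\pm\Phi(x))$ & $\gamma=0$\\ \hline
$\tB_r,\tD_r$, $r\ge3$ & tangent space of an irreducible symmetric space with this Weyl group, e.g.\ $r\times n$ matrices & e.g.\ $\det(I+xx^*)$ & $\gamma=0$\\ \hline
\end{tabular}

\smallskip
{\sc Table 1.}\quad\emph{The building blocks of multivariate Student diffusions.}
\end{center}

The row $\tB_2$ contains the Clifford hypersurfaces of Ferus, Karcher and M\"unzner \cite{FKM}, most of which are not orbits of any group. So the answer cannot be expressed by matrix models alone. Since every block occurs, the classification problem for Student diffusions contains Cartan's problem on isoparametric hypersurfaces with four principal curvatures, whose solution was completed by Chi \cite{Chi}.

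\medskip

{\bf Contents and main results.}
Section 2 introduces the blocks and their densities, and Section 3 constructs a Student diffusion for each product of them. Section 4 proves the converse, Theorem \ref{main}, and describes all the matrices $g$ satisfying \eqref{S} that go with a given density. It follows that for $d\ge2$ a uniformly elliptic KP diffusion, in the sense that $g(x)\ge k(1+|x|^2)I$, has the symmetric multivariate Student law (Corollary \ref{rigid}). Section 5 classifies the invariant densities of Fisher-Snedecor diffusions (Theorem \ref{fsthm}). Appendix A states the results on isoparametric submanifolds that we use. We do not treat non-reversible processes or KP diffusions outside \eqref{S} and \eqref{F}. Remark \ref{sharp} shows that other heavy-tailed laws do occur without \eqref{S}.

\section{General information about isoparametric Student distributions}

A \emph{block of rank $r$} consists of a Euclidean space $E$, a compact connected isoparametric submanifold $M$ of codimension $r$ lying in a sphere centred at the origin, and orthonormal coordinates $t_1,\dots,t_r$ on a normal space of $M$ in which the Coxeter group $W$ has one of the following systems of mirrors:
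$$\tA_{r-1}\ (r\ge1):\ t_i=t_j;\qquad \tD_r\ (r\ge2):\ t_i=\pm t_j;\qquad \tB_r\ (r\ge1):\ t_i=\pm t_j,\ t_j=0 .$$
In type $\tA_0$ the manifold $M$ is a point on a line. Each $x\in E$ lies on one submanifold parallel to $M$, and this submanifold meets the normal space in a $W$-orbit. The coordinates $a_1(x),\dots,a_r(x)$ of a point of that orbit are the \emph{spectral values} of $x$. For Hermitian matrices they are the eigenvalues, and for rectangular matrices the singular values. Table 1 follows from this definition and the classification (I5) in Appendix A.

By (I4), $\Delta=\prod(1+a_j^2)$ is a polynomial on $E$. In type $\tA$ the function $\Theta=\sum\arctan a_j$ is well defined, bounded and odd. In types $\tB$ and $\tD$ we always take $\gamma=0$.

Let $\rho$ run over the linear forms defining the mirrors, and let $m_\rho$ be their multiplicities. Put
$$\kappa=1+\sum_{\rho\text{ involving }t_1}m_\rho,\qquad \nu=2\beta-\kappa .$$

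\begin{prop}\label{int}
The function $\Delta^{-\beta}e^{\gamma\Theta}$ is integrable on $E$ if and only if $\nu>0$. The resulting law has a finite moment of order $s>0$ if and only if $s<\nu$.
\end{prop}

\begin{proof}
By \eqref{weyl} we must decide, for $s\ge0$, whether
$$\int_{\R^r}|t|^s\prod_j(1+t_j^2)^{-\beta}\prod_\rho|\rho(t)|^{m_\rho}\,dt<\infty .$$
The group $W$ is transitive on the indices and $|t_i\pm t_j|\le(1+|t_i|)(1+|t_j|)$. So the last product is at most $\prod_j(1+|t_j|)^{\kappa-1}$, and $s<\nu$ suffices. Letting $t_1\to\infty$ with the other coordinates in a small box shows that it is necessary.
\end{proof}

An \emph{isoparametric Student density} is a probability density on an orthogonal sum $E_1\oplus\dots\oplus E_n$ of blocks of the form
\begin{equation}\label{law}
p(x)=C\prod_{i=1}^n\Delta_i(x_i)^{-\beta_i}\,e^{\gamma_i\Theta_i(x_i)},\qquad 2\beta_i>\kappa_i,\qquad \gamma_i=0 \text{ unless $E_i$ has type }\tA .
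\end{equation}

\begin{rem}
Type $\tA_0$ gives the skew Student (Pearson IV) law, and type $\tB_1$ gives the multivariate Student law with $\nu$ degrees of freedom. Real $r\times n$ matrices give the matrix $t$ law, with $\kappa=n+r-1$. Complex Hermitian matrices give the Hua-Pickrell law, with $\kappa=2r-1$. If $P_0,\dots,P_m$ are symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$, the corresponding Clifford example is
$$p(x)=C\Big(1+|x|^2+\frac14\sum_{i=0}^m(x\cdot P_ix)^2\Big)^{-\beta}.$$
\end{rem}

\section{Multivariate Student diffusion process}

\begin{prop}\label{exist}
Every isoparametric Student density is the invariant density of a Student diffusion.
\end{prop}

\begin{proof}
Consider first one block. By (I4), $Q=\sum a_j^4$ is a quartic form, so
$$g=I+\tfrac1{12}\Hess Q$$
has quadratic entries. At a regular point put $N_j=\nabla a_j$. By \eqref{hess}, $\Hess Q\,N_j=12a_j^2N_j$, while on the curvature distribution $E_\rho$ the eigenvalue of $\Hess Q$ is $4\rho(a_1^3,\dots,a_r^3)/\rho(a)$. This number is $4a_j^2$ or $4(a_i^2\pm a_ia_j+a_j^2)$, so it is nonnegative. Since $x=\sum a_jN_j$, the Cauchy-Schwarz inequality gives
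$$g\ \ge\ I+\sum_ja_j^2N_jN_j^T\ \ge\ I+\frac1r\,xx^T .$$
Moreover $gN_j=(1+a_j^2)N_j$, so
$$g\nabla\log\Delta=2x,\qquad\text{and in type $\tA$}\qquad g\nabla\Theta=\nabla\textstyle\sum_ja_j .$$
The last vector is constant, because $\sum a_j$ is linear by (I4). These relations extend to all of $E$ by continuity. For several blocks take the block diagonal matrix, which satisfies \eqref{S} by another use of the Cauchy-Schwarz inequality.
\end{proof}

Under \eqref{S} the matrix $\sqrt{2g}$ is smooth and of linear growth. So \eqref{gen} generates a unique non-exploding diffusion, which is reversible with respect to $p$.

\begin{rem}
For the block $\tB_1$ in dimension $d$ with $\nu>2$, the process $\nu|X_t|^2/d$ is the Fisher-Snedecor diffusion of \cite{ALS} with $(d,\nu)$ degrees of freedom. For a general density \eqref{law} the polynomials of degree less than $\min_i\nu_i/2$ are square integrable and are preserved by $L$. They therefore have an orthogonal basis of eigenfunctions, the analogue of the finite system of Fisher-Snedecor polynomials.
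\end{rem}

\section{Classification of multivariate Student diffusions}

Throughout this section $g$ satisfies \eqref{S} and $V$ is a smooth real solution of \eqref{pearson} on $\R^d$. We write $g=g_0+g_1+g_2$ for the homogeneous parts, so that $g_0\ge kI$ and $g_2(x)\ge k\,xx^T$. The dot product is extended to $\C^d$ bilinearly, and $\bar G$ denotes the polynomial $G$ with conjugated coefficients.

The proof has three steps. We locate the complex singularities of $V$ and deduce that $g$ has a centre of symmetry. We then show that the eigenvalues of $g_2$ which are seen by $V$ come from functions with orthonormal gradients. Finally we recognize an isoparametric foliation.

\subsection{Pearson equation}

The form $dV$ is closed and rational. By the classical description of such forms (see e.g.\ \cite{CM}),
\begin{equation}\label{decomp}
dV=\sum_{G\in\G}c_G\frac{dG}{G}+dR ,
\end{equation}
where $\G$ is the finite set of irreducible complex polynomials along which $dV$ has a pole, the residues $c_G$ are complex constants, and $R$ is rational with poles only along members of $\G$. Each $G\in\G$ divides $\det g$, so it has no real zero. We normalize it by $G(0)=1$, and renormalize when the origin is moved. As $V$ is real, $\G$ is stable under conjugation and $c_{\bar G}=\overline{c_G}$.

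The relation in part (i) below is the boundary equation of \cite{BOZ}, here on a complex hypersurface.

\begin{lem}\label{basic}
\emph{(i)} For $G\in\G$ there is a complex affine field $b_G$ with $g\nabla\log G=b_G$. If $G'\neq G$ is another member of $\G$, then $b_G\cdot\nabla\log G'$ is constant.

\emph{(ii)} There is $\varepsilon>0$ such that $\det g(x+iy)\ne0$ for real $x,y$ with $|y|<\varepsilon$. The functions $\nabla\log G$ and $\arg G$ are bounded on $\R^d$.
\end{lem}

\begin{proof}
(i) The leading polar term of $\nabla V$ along $G$ is $h\nabla G/G^m$, where $h$ has no zero or pole along $G$. Since $g\nabla V$ is a polynomial, $G$ divides $g\nabla G$, and the quotient has degree at most one. By the symmetry of $g$ we have $b_G\cdot\nabla G'/G'=b_{G'}\cdot\nabla G/G$. The denominators are coprime, so both sides are polynomials, of degree zero.

(ii) Suppose that $g(x+iy)\xi=0$ with $\xi\in\C^d$, $|\xi|=1$. The real quadratic polynomial $q=\bar\xi\cdot g\,\xi$ is at least $k$ on $\R^d$. Hence $0=\re q(x+iy)\ge k-C|y|^2$, which proves the first claim. On a real line parametrized by arc length, the roots of $G$ are thus at distance at least $\varepsilon$ from the real axis. So $|\nabla\log G|\le C$, and $\arg G$ varies by at most $\pi\deg G$ along the line.
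\end{proof}

\subsection{Complex zeros and central symmetry}

For $G\in\G$ put
$$\Sigma_G=\{(x,\tau)\in\R^d\times\C:\ |x|=1,\ \im\tau>0,\ G(\tau x)=0\},\qquad \varphi_G=\inf_{\Sigma_G}\arg\tau .$$
The set $\Sigma_G$ is closed and nonempty, and $|\tau|\ge\varepsilon$ on it. The next lemma examines a zero of almost minimal argument. The way it handles multiple roots is borrowed from the theory of hyperbolic polynomials \cite[Section 8.7]{Hormander}.

\begin{lem}\label{key}
For each small $\delta>0$ there are $(x_0,\tau_0)\in\Sigma_G$, $n\in\C^d$ and a real number $K\ge c|\tau_0|$ such that:
\begin{itemize}
\item[\emph{(a)}] $\im n=\delta x_0$, and $\arg\tau_0\to\varphi_G$ as $\delta\to0$;
\item[\emph{(b)}] $\tau\mapsto(\nabla\log G)(\tau x_0)$ has a simple pole at $\tau_0$, and its residue is a nonzero multiple of $n$;
\item[\emph{(c)}] $n\cdot b_G(\tau_0x_0)=iK(1+O(\delta))$.
\end{itemize}
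The constant $c>0$ and the implied constant do not depend on $\delta$.
\end{lem}

\begin{proof}
The function $\arg\tau+\delta\log|\tau|$ is proper and bounded below on $\Sigma_G$. Let $(x_0,\tau_0)$ minimize it. Since $|\tau_0|\ge\varepsilon$, we have $\arg\tau_0\to\varphi_G$.

Let $m$ be the multiplicity of the root $\tau_0$ of $G(\tau x_0)$. For real $x=x_0+h$ near $x_0$, let $\tau_1(x),\dots,\tau_m(x)$ be the roots of $G(\tau x)$ near $\tau_0$. Put
$$\sigma_j=\log(\tau_j/\tau_0),\qquad w_j=(\delta-i)\sigma_j+\delta\log|x| .$$
The power sums of the $w_j$ are real analytic in $x$ and vanish at $x_0$. Since $(x/|x|,|x|\tau_j)\in\Sigma_G$, minimality gives $\re w_j\ge0$. So the smooth function $\re\sum w_j$ has a minimum at $x_0$, and each $\re w_j$ is $O(|h|^2)$. It follows that
$$\sum(\im w_j)^2=-\re\sum w_j^2+O(|h|^4).$$
The smooth function $-\re\sum w_j^2$ vanishes at $x_0$ and is at least $-O(|h|^4)$, so it is $O(|h|^2)$. Therefore $w_j=O(|h|)$ and $\tau_j-\tau_0=O(|h|)$, and consequently
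$$\prod_j(\tau-\tau_j(x))=(\tau-\tau_0)^m-\tau_0(\tau-\tau_0)^{m-1}\sum_j\sigma_j(x)+O(|h|^2).$$
Near $(\tau_0,x_0)$ this product differs from $G(\tau x)$ by a nonvanishing analytic factor. Taking the logarithmic gradient in $x$, we obtain
\begin{equation}\label{res}
(\nabla\log G)(\tau x_0)=\frac{\zeta}{\tau-\tau_0}+O(1),\qquad \zeta=-\nabla\Big(\sum_j\sigma_j\Big)(x_0).
\end{equation}
The roots are homogeneous of degree $-1$ in $x$, so $x_0\cdot\zeta=m$. Put $n=(1+i\delta)\zeta/m$. The vanishing of the gradient of $\re\sum w_j$ at $x_0$ says that $\im n=\delta x_0$. This proves (a) and (b), and also $|x_0\cdot n|\ge1$.

Write $P(\tau)=g(\tau x_0)$ and $q(\tau)=n\cdot P(\tau)n$. Insert \eqref{res} into $g\nabla\log G=b_G$. The polar term gives $P(\tau_0)n=0$. The constant term, multiplied by $n$, then gives
\begin{equation}\label{qprime}
n\cdot b_G(\tau_0x_0)=\frac{m}{1+i\delta}\,q'(\tau_0).
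\end{equation}
We compare $q$ with $q_*(\tau)=\bar n\cdot P(\tau)n$. This quadratic polynomial has real coefficients and vanishes at $\tau_0$, so
$$q_*(\tau)=H\,(1-\tau/\tau_0)(1-\tau/\bar\tau_0),\qquad H=\bar n\cdot g_0n\le C|n|^2 .$$
Let $\varphi=\arg\tau_0$. The minimum of $q_*$ on $\R$ is $H\sin^2\varphi$ and its leading coefficient is $H/|\tau_0|^2$. By \eqref{S} these are at least $k|n|^2$ and $k|x_0\cdot n|^2$ respectively. Hence
\begin{equation}\label{two}
\sin\varphi\ge c_1>0,\qquad H\ge k|\tau_0|^2 .
\end{equation}
For real $\tau$ with $|\tau|\le|\tau_0|$, the Cauchy-Schwarz inequality for the positive matrix $P(\tau)$ gives
$$|q(\tau)-q_*(\tau)|=2\delta\,|x_0\cdot P(\tau)n|\le C\delta(1+|\tau_0|)\sqrt H\le C'\delta H .$$
So $q-q_*$, as a quadratic polynomial in $\tau/|\tau_0|$, has coefficients $O(\delta H)$. Thus
$$\tau_0q'(\tau_0)=H\left(e^{2i\varphi}-1+O(\delta)\right)=2iHe^{i\varphi}\sin\varphi\,(1+O(\delta)).$$
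With \eqref{qprime} and \eqref{two} this proves (c), for $K=2mH\sin\varphi/|\tau_0|$.
\end{proof}

\begin{lem}\label{logs}
The function $R$ in \eqref{decomp} is constant. Consequently $V$ is Lipschitz, and it differs by a bounded function from
$$U=\sum_{G\in\G}\re(c_G)\log|G| .$$
\end{lem}

\begin{proof}
By the symmetry of $g$ and Lemma \ref{basic}(i),
\begin{equation}\label{cross}
b\cdot\nabla\log G=b_G\cdot\nabla V=c_G\,b_G\cdot\nabla\log G+b_G\cdot\nabla R+\text{const}.
\end{equation}
By Lemma \ref{key}(b) and (c), $b_G\cdot\nabla\log G$ is not a polynomial, so $G$ does not divide $b_G\cdot\nabla G$. If $R$ had a pole along $G$, then $b_G\cdot\nabla R$ would have a pole of order at least two. The other terms of \eqref{cross} have at most simple poles. So $R$ is a polynomial, which we may take to be real.

The field $g\nabla R=b-\sum c_Gb_G$ is affine, so $\nabla R\cdot g\nabla R$ has degree at most $\deg R$. By \eqref{S} it dominates $k(x\cdot\nabla R)^2$, which has degree $2\deg R$ unless $R$ is constant. Hence $R$ is constant. The last statement follows from Lemma \ref{basic}(ii).
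\end{proof}

In the rest of the section we assume that
\begin{equation}\label{proper}
e^{-V}\text{ is integrable,}\qquad\text{or}\qquad V(x)\to\infty\text{ as }|x|\to\infty .
\end{equation}
Since $U$ is Lipschitz and $U-V$ is bounded, in both cases $U\to\infty$. We move the origin to a minimum point of $U$. The field $g\nabla U=\sum\re(c_G)b_G$ is affine and vanishes at the origin, so it equals $Bx$ for a real matrix $B$. If $Bv=0$ with $v\ne0$, then $U$ is constant on $\R v$, which is impossible. Hence $\Hess U(0)=g_0^{-1}B$ is positive definite. We choose linear coordinates in which
$$\Hess U(0)=I,\qquad\text{so that}\qquad g\nabla U=g_0x .$$

\begin{lem}\label{even}
We have $g_1=0$. For every $G\in\G$ and $x\in\R^d$, all roots of $\tau\mapsto G(\tau x)$ are purely imaginary.
\end{lem}

\begin{proof}
Suppose first that $\re c_G\neq0$. The identity \eqref{cross} for $U$ reads
$$g_0x\cdot\nabla\log G=\re(c_G)\,b_G\cdot\nabla\log G+\text{const}.$$
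Restrict it to the line $\tau x_0$ of Lemma \ref{key} and take the residue at $\tau_0$:
$$\tau_0\;n\cdot g_0x_0=i\re(c_G)\,K(1+O(\delta)).$$
As $K\ge c|\tau_0|$, the number $n\cdot g_0x_0$ stays away from zero, while its imaginary part $\delta\,x_0\cdot g_0x_0$ tends to zero. So $\arg\tau_0\to\pi/2$, that is, $\varphi_G=\pi/2$. The same holds for $\bar G$. The map $(x,\tau)\mapsto(-x,-\bar\tau)$ takes $\Sigma_G$ onto $\Sigma_{\bar G}$ and replaces $\arg\tau$ by $\pi-\arg\tau$. Hence $\arg\tau=\pi/2$ on all of $\Sigma_G$, and all roots are imaginary. In particular $|G(-x)|=|G(x)|$.

It follows that $U$ is even. The even part of $g\nabla U=g_0x$ is $g_1\nabla U=0$, and its lowest order term is $g_1(x)x=0$. The trilinear form $\xi\cdot g_1(x)\eta$ is thus symmetric in $(\xi,\eta)$ and skew in $(x,\eta)$, so it vanishes.

Now $g(\tau x)=g_0+\tau^2g_2(x)$ with $g_0>0$ and $g_2(x)\ge0$. Its determinant has only imaginary roots, which proves the last claim for every $G\in\G$.
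\end{proof}

\subsection{Spectral values}

Put $F=G$ if $G\in\G$ is real, and $F=G\bar G$ otherwise. The polynomials $F$ are real, even, irreducible over $\R$ and distinct, and
$$U=\sum_F\beta_F\log F,\qquad \beta_F=\re c_G .$$
By Lemma \ref{even}, for every real $x$,
\begin{equation}\label{roots}
F(\tau x)=\prod_{j\in J_F}\left(1+\tau^2\mu_j(x)\right),\qquad \mu_j(x)\ge0,\qquad |J_F|=\tfrac12\deg F .
\end{equation}
Take the index sets $J_F$ disjoint and write $\beta_j=\beta_F$ for $j\in J_F$. The quadratic part of $U$ gives
\begin{equation}\label{trace}
\sum_j\beta_j\mu_j(x)=\tfrac12|x|^2 .
\end{equation}
The product of the $F$ is squarefree. So on a dense open cone $\mathcal O$ the $\mu_j$ are positive and distinct. There they are locally analytic and homogeneous of degree two.

\begin{lem}\label{ortho}
All $\beta_j$ are positive. On $\mathcal O$ the functions $a_j=\sqrt{2\beta_j\mu_j}$ have orthonormal gradients $N_j$, and
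$$x=\sum_ja_jN_j,\qquad (\Hess a_i)N_j=0\quad\text{for all }i,j.$$
\end{lem}

\begin{proof}
The field $g\nabla\log F$ is affine and odd, hence linear. Evaluating it at $\sqrt s\,x$ shows that
$$(g_0+sg_2(x))\sum_{j\in J_F}\frac{\nabla\mu_j}{1+s\mu_j}$$
does not depend on $s$. Its residue at $s=-1/\mu_j$ must vanish, so
\begin{equation}\label{eigen}
g_2(x)\nabla\mu_j=\mu_j\,g_0\nabla\mu_j .
\end{equation}
The $\mu_j$ are distinct, so their gradients are $g_0$-orthogonal. By \eqref{trace}, $x=\sum\beta_j\nabla\mu_j$, and therefore
\begin{equation}\label{HJ}
x\cdot g_0\nabla\mu_j=\beta_j\,\nabla\mu_j\cdot g_0\nabla\mu_j .
\end{equation}
If $\beta_F=0$, then $F$ is constant along the flow $e^{-tg_0}x$, which converges to the origin. As $F$ is not constant, $\beta_F\ne0$.

\emph{The gradients have unit length.} Fix $j$ and $x\in\mathcal O$. Put $\phi=\beta_j\mu_j$, $u=\nabla\phi(x)$ and $v=x-u$. By \eqref{HJ}, $\phi$ solves the Hamilton-Jacobi equation $\nabla\phi\cdot g_0\nabla\phi-x\cdot g_0\nabla\phi=0$. Its characteristic through $(x,u)$ is
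$$u_t=e^{tg_0}u,\qquad x_t=u_t+e^{-tg_0}v,$$
so $u_t=\nabla\phi(x_t)$ for small $t$. By \eqref{eigen} and Euler's identity,
$$2\beta_j\;u_t\cdot g_2(x_t)u_t=(x_t\cdot u_t)\,(u_t\cdot g_0u_t)$$
for small $t$. Both sides are entire in $t$, so this holds for all $t$. Now \eqref{S} gives
$$2|\beta_j|\,k\,(x_t\cdot u_t)^2\le|x_t\cdot u_t|\;u_t\cdot g_0u_t .$$
As $t\to-\infty$ we have $u_t\to0$ and $x_t\cdot u_t=|u_t|^2+u\cdot v\to u\cdot v$. Hence $u\cdot v=0$, that is, $|\nabla\phi|^2=x\cdot\nabla\phi=2\phi$. Since $\phi\ne0$ and $\mu_j>0$, we get $\beta_j>0$ and $|N_j|=1$. The formula $x=\sum a_jN_j$ is the gradient of \eqref{trace}.

\emph{The gradients are orthogonal.} Fix $i$ and put $x_s=x+sN_i(x)$. Since $|\nabla a_i|=1$, we have $a_i(x_s)=a_i(x)+s$ for small $s$. So, for the polynomial $F$ with $i\in J_F$,
$$F(\tau x_s)=\Big(1+\tau^2\frac{(a_i(x)+s)^2}{2\beta_i}\Big)F_1(\tau,s),$$
where $F_1$ is a polynomial. This identity then holds for all $s$. By \eqref{roots} and \eqref{trace}, for every real $s$ the remaining numbers $\mu_j(x_s)$ are nonnegative, and
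$$\sum_{j\ne i}2\beta_j\mu_j(x_s)=|x_s|^2-(a_i(x)+s)^2=|x|^2-a_i(x)^2 .$$
Here we used Euler's identity $x\cdot N_i=a_i$. Thus the coefficients of $F_1(\cdot,s)$, and those of $F'(\tau x_s)$ for $F'\neq F$, are bounded polynomials in $s$. They are therefore constant, and
$$a_j(x+sN_i(x))=a_j(x)+s\delta_{ij}\qquad\text{for small }s .$$
Differentiation in $s$ gives $N_i\cdot N_j=\delta_{ij}$. Differentiation in $x$ gives $(I+sA_i)N_j(x_s)=N_j(x)$, where $A_i=\Hess a_i(x)$. So $|(I+sA_i)^{-1}N_j(x)|^2=1$ for small $s$. The coefficient of $s^2$ on the left is $3|A_iN_j|^2$, whence $A_iN_j=0$.
\end{proof}

\subsection{Isoparametric structure}

\begin{lem}\label{blocks}
There is an orthogonal decomposition $\R^d=\bigoplus_FE_F$ such that $F$ depends only on the component in $E_F$. After multiplying the coordinates of each $E_F$ by a positive constant, $E_F$ is a block and $F$ is its polynomial $\Delta$. If $F=G\bar G$, the block has type $\tA$ and $\arg G=\pm\Theta$.
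\end{lem}

\begin{proof}
By \eqref{roots}, $\sum_{j\in J_F}a_j^2$ is a quadratic form $x\cdot\Pi_Fx$, and $\Pi_Fx=\sum_{j\in J_F}a_jN_j$. By Lemma \ref{ortho} the symmetric matrices $\Pi_F$ are mutually orthogonal projections with sum $I$. Let $E_F$ be their ranges. For $F'\ne F$, the polynomial $F$ is constant along the field $\Pi_{F'}x$, so $F(x)=F(\Pi_Fx)$. We now work in one space $E=E_F$, rescaled so that $F=\prod_{j=1}^r(1+a_j^2)$. The conclusions of Lemma \ref{ortho} are unaffected.

Let $M$ be a connected component of a common level set of the homogeneous parts of $F$, on which $a_1>\dots>a_r>0$. It is a compact submanifold of codimension $r$ in a sphere, with orthonormal normal frame $N_1,\dots,N_r$. The derivative of $N_j$ is $A_j=\Hess a_j$, which takes tangent values because $A_jN_i=0$. So the frame is parallel, and the $A_j$ commute by the Ricci equation.

Put $\pi_t(x)=\sum t_jN_j(x)$ for $x\in M$ and $t\in\R^r$. The $N_j$ are constant in the normal directions, so $a_j(\pi_t(x))=t_j$ for $t$ near $a=(a_1,\dots,a_r)$. Being polynomial in $t$, the identity
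\begin{equation}\label{flat}
F(\tau\pi_t(x))=\prod_j(1+\tau^2t_j^2)
\end{equation}
then holds for all $t$.

Suppose that the $t_j^2$ are nonzero and distinct. By \eqref{flat}, near $y=\pi_t(x)$ we can choose the labels and signs of the functions $a_j$ so that the resulting functions $\tilde a_j$ satisfy $\tilde a_j\circ\pi_{t'}=t'_j$ near $x$, for $t'$ near $t$. The gradient of $\tilde a_j$ at $y$ is a unit vector whose component along $N_j(x)$ is one, so it equals $N_j(x)$. Hence $y\mapsto\sum a_j\nabla\tilde a_j(y)$, with the constants $a_j$ of $M$, is a smooth local left inverse of $\pi_t$. Thus $d\pi_t=\sum t_jA_j$ is injective on $T_xM$.

On a common eigenspace of the $A_j$, the eigenvalue of $\sum t_jA_j$ is a linear form $\lambda(t)$. We have $\lambda(a)=1$, because $\pi_a$ is the identity. We have just seen that $\lambda$ vanishes only on the hyperplanes $t_j=0$ and $t_i=\pm t_j$. So $\lambda(t)=\rho(t)/\rho(a)$, where $\rho$ is one of the forms $t_j$, $t_i\pm t_j$. There are finitely many possibilities, so by continuity the principal curvatures along parallel normal fields are constant. Thus $M$ is isoparametric, and the mirrors of its Coxeter group $W$ are among those of $\tB_r$.

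Join $i$ and $j$ when $t_i=t_j$ or $t_i=-t_j$ is a mirror of $W$. For each connected component $J$ of this graph, $\prod_{j\in J}(1+t_j^2)$ is $W$-invariant. By (I4) and \eqref{flat} it extends to a real polynomial factor of $F$. Since $F$ is irreducible over $\R$, the graph is connected. After changing the signs of some $t_j$ along a spanning tree, $W$ contains all permutations. Then $W$ is $\tA_{r-1}$, $\tD_r$ or $\tB_r$, so $E$ is a block and $F=\Delta$.

Finally let $F=G\bar G$. By \eqref{flat} and unique factorization, $G(\pi_t(x))=\prod(1+i\epsilon_jt_j)$ with signs $\epsilon_j$, which by continuity do not depend on $x\in M$. By (I2) this polynomial is $W$-invariant, and so is its linear part $i\sum\epsilon_jt_j$. This forces type $\tA$ and equal signs, so $\arg G=\pm\Theta$.
\end{proof}

\subsection{Classification theorem}

\begin{thm}\label{main}
Let $d\ge1$, and let $p$ be a smooth positive probability density on $\R^d$.
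\begin{itemize}
\item[\emph{(i)}] The density $p$ is the invariant density of a KP diffusion satisfying \eqref{S} if and only if it is an affine image of an isoparametric Student density \eqref{law}.
\item[\emph{(ii)}] Let $p$ be given by \eqref{law}, and let $g$ be a quadratic matrix satisfying \eqref{S}. Then \eqref{gen} has affine drift if and only if $g_1=0$ and $g_2\nabla a_j=a_j^2\,g_0\nabla a_j$ at regular points, for all the spectral values of all the blocks.
\end{itemize}
\end{thm}

\begin{proof}
(i) Sufficiency is Proposition \ref{exist}. Conversely, Lemma \ref{logs} gives $V=U-\sum_G\im(c_G)\arg G+\text{const}$. By Lemma \ref{blocks} this has the form
\begin{equation}\label{normal}
V=\sum_i\left(\beta_i\log\Delta_i-\gamma_i\Theta_i\right)+\text{const},
\end{equation}
with $\gamma_i=0$ outside type $\tA$. Proposition \ref{int} gives $2\beta_i>\kappa_i$.

(ii) In type $\tA$ we have $\Theta=\arg\prod(1+ia_j)$, and this product is a polynomial by (I4). So $d\Theta$ has imaginary residues, and for the density \eqref{law} we have $U=\sum\beta_i\log\Delta_i$. Its only minimum point is the origin, and the $\mu_j$ are the $a_j^2$. Necessity is therefore Lemma \ref{even} together with \eqref{eigen}, both of which are invariant under linear changes of coordinates. Conversely, the stated conditions give $g\nabla a_j=(1+a_j^2)g_0\nabla a_j$. Then $g\nabla V$ is $g_0$ applied to the affine field found in the proof of Proposition \ref{exist}.
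\end{proof}

\begin{cor}\label{rigid}
Let $d\ge2$. If a KP diffusion on $\R^d$ satisfies $g(x)\ge k(1+|x|^2)I$ for some $k>0$, then its invariant density is an affine image of $C(1+|x|^2)^{-(\nu+d)/2}$ for some $\nu>0$.
\end{cor}

\begin{proof}
Condition \eqref{S} holds, and $g_2(x)\ge k|x|^2I$. By Theorem \ref{main}(ii) and continuity, every spectral value satisfies $a_j(x)^2\ge c|x|^2$. If there were two spectral values in total, one of them would vanish at some $x\ne0$. So there is a single block, of rank one, and for $d\ge2$ it has type $\tB_1$.
\end{proof}

\begin{rem}
Thus the skew Student diffusion has no uniformly elliptic analogue in dimension $d\ge2$. In the plane, Theorem \ref{main} leaves only the bivariate Student law and the products of two skew Student laws, up to affine maps. The first indecomposable skew law in dimension $d\geq2$ appears for $d=3$, on the real symmetric $2\times2$ matrices.
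\end{rem}

\begin{rem}\label{sharp}
Condition \eqref{S} cannot be weakened to $g\ge kI$, even among heavy-tailed laws. On $\R^2$ take
$$g=\begin{pmatrix}1+x^2&2xy\\2xy&4(1+x^2+y^2)\end{pmatrix}\ge I,\qquad F=(1+x^2)^2+y^2 .$$
Then $g\nabla\log F=(4x,8y)$, so $p=CF^{-\beta}$ solves \eqref{pearson} for $\beta>3/4$. The complex zero set of $F$ consists of two parabolas, so $p$ is not one of the planar laws above. This example is a real form of the coaxial parabola model of \cite{BOZ}.
\end{rem}

\section{Classification of multivariate Fisher-Snedecor diffusions}

For $J\subset\{1,\dots,d\}$ write $x_J=\sum_{i\in J}x_i$ and $\alpha_J=\sum_{i\in J}\alpha_i$. For parameters $\alpha_i>0$ consider the following two densities on $(0,\infty)^J$:
\begin{align}
&C\prod_{i\in J}x_i^{\alpha_i-1}\,(1+x_J)^{-\beta}, && \beta>\alpha_J,\label{fs1}\\
&C\prod_{i\in J}x_i^{\alpha_i-1}\left(1+2x_J+(x_{J'}-x_{J''})^2\right)^{-\beta}, && \beta>\max\left\{\alpha_J-\tfrac12,\ \tfrac12\alpha_J\right\}.\label{fs2}
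\end{align}
In \eqref{fs2}, $J$ is the disjoint union of two nonempty sets $J'$ and $J''$. The first density is the inverted Dirichlet density, and for $|J|=1$ it is a scaled Fisher-Snedecor density. The bounds on $\beta$ are the conditions for integrability. For \eqref{fs2} this is seen in the variables $\sqrt{x_{J'}}\pm\sqrt{x_{J''}}$, in which the polynomial factorizes.

\begin{thm}\label{fsthm}
A smooth positive probability density on $(0,\infty)^d$ is the invariant density of a KP diffusion satisfying \eqref{F} if and only if, after the coordinates are multiplied by positive constants, it is a product of densities \eqref{fs1} and \eqref{fs2} over a partition of $\{1,\dots,d\}$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} For \eqref{fs1} take $g=\diag(x)+xx^T$, so that $g\nabla\log(1+x_J)=x$. For \eqref{fs2} write $x=x'+x''$ according to $J'$ and $J''$, and take
$$g=(1+x_J)\diag(x)+2\left(x'x''^T+x''x'^T\right).$$
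Direct computation gives $g\nabla\log\left(1+2x_J+(x_{J'}-x_{J''})^2\right)=2x$. With $u=x'\cdot\xi$ and $v=x''\cdot\xi$, the Cauchy-Schwarz inequality gives $x_J\,\xi\cdot\diag(x)\xi\ge(|u|+|v|)^2$. Since $(|u|+|v|)^2+4uv\ge(u+v)^2$, condition \eqref{F} holds. In both cases $g\nabla\log x_i$ is affine. For a product take the block diagonal matrix.

\emph{Reduction to $\R^d$.} Let $(g,p)$ satisfy \eqref{pearson} and \eqref{F}. Put $x_i=y_i^2$, $D=\diag(y)$ and $h(y)=D^{-1}g(x)D^{-1}$. By \eqref{F}, $h$ is a quadratic matrix polynomial in $y$, it is equivariant under changes of sign of the coordinates, and it satisfies \eqref{S} on $\R^d$.

The polynomial matrix $g\diag(x)^{-1}$ has determinant $\det h>0$ on the closed orthant. So the functions $\omega_i=x_i\partial_iV$ are rational and regular there. From $x_j\partial_j\omega_i=x_i\partial_i\omega_j$ we see that $\omega_i$ is a constant, say $1-\alpha_i$, on the face $x_i=0$. Hence
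$$p=\prod_ix_i^{\alpha_i-1}e^{-V_0},$$
with $V_0$ analytic on the closed orthant, and integrability gives $\alpha_i>0$. The field $g\nabla V_0$ is affine and its $i$-th component vanishes on $x_i=0$, so this component is $\lambda_ix_i$. Thus $\widetilde V(y)=V_0(x)$ is smooth on $\R^d$ and satisfies
$$h\nabla\widetilde V=2\Lambda y,\qquad \Lambda=\diag(\lambda).$$
By Lemma \ref{logs}, $\widetilde V$ is Lipschitz. On the $i$-th axis, $\partial_i\widetilde V=2\lambda_iy_i/h_{ii}$. If $\lambda_i\le0$, then $\widetilde V$ is bounded above on a tube around this axis, and $e^{-\widetilde V}\prod|y_j|^{2\alpha_j-1}$ is not integrable. So all $\lambda_i$ are positive. Then $\Lambda y\cdot\nabla\widetilde V=2\Lambda y\cdot h^{-1}\Lambda y\ge c>0$ for $|y|\ge1$. Integrating along the flow $e^{t\Lambda}$ gives $\widetilde V\to\infty$.

So \eqref{proper} holds, and Lemmas \ref{even}--\ref{blocks} put $\widetilde V$ in the form \eqref{normal}. The coordinate reflections preserve $\widetilde V$. Hence they permute the polynomials $F$, preserving the $\beta_F$, and they preserve $U$. The unique minimum point of $U$ is then the origin, and $\Hess U(0)$ is diagonal. After rescaling the coordinates we may assume that it is $I$. All $\gamma_i$ vanish, since $\Theta$ is odd.

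\emph{The possible blocks.} The coordinate reflections permute the orthogonal subspaces $E_F$. A reflection differs from the identity by a map of rank one, so it preserves each $E_F$ of dimension at least two. Such an $E_F$ is therefore a coordinate subspace. If it has rank one, it gives \eqref{fs1}.

If $E_F$ is spanned by a unit vector $n$, each coordinate reflection sends $n$ to $\pm n$ or to a vector orthogonal to $n$. So $n_i^2\in\{0,\frac12,1\}$. Either $E_F$ is a coordinate axis, which gives \eqref{fs1}, or it is a diagonal of a coordinate plane. In the latter case the other diagonal is also a summand, with the same exponent. After rescaling, the two together give $\prod_\pm(1+(y_i\pm y_j)^2)$, which is \eqref{fs2} with $|J|=2$.

It remains to consider a block $E$ of rank $r\ge2$. Let $\iota$ be the reflection in a coordinate vector $e\in E$. It preserves $F$, so it permutes the parallel submanifolds, which are the connected components of the level sets of the homogeneous parts of $F$. By (I2) there is a regular point $y\in E\cap e^\perp$. Take for $M$ the parallel submanifold through $y$. Then $\iota(M)=M$, so $e$ is either normal or tangent to $M$ at $y$.

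If $e$ is normal, then $\iota$ fixes $y$ and $T_yM$, so it is the identity on $M$. Thus $M\subset e^\perp$, and $e$ is a constant normal field. By (I1) it is fixed by $W$. So the type is $\tA$, and $e$ is proportional to $(1,\dots,1)$ in the normal space. The reflection in this vector preserves $\prod(1+t_j^2)$, so it is a signed permutation. This forces $r=2$.

If $e$ is tangent at $y$, then by the previous paragraph it is tangent at every point of $M\cap e^\perp$. At such a point $\iota$ fixes the normal space and preserves each curvature distribution, so $e$ lies in one of them. Say $e\in E_\rho(y)$. For $\rho'\ne\rho$, the sphere of (I3) that is tangent to $E_{\rho'}$ and passes through $y$ lies in $e^\perp$. By continuity along it,
$$e\in E_\rho(s_{\rho'}y)=E_{s_{\rho'}\rho}(y).$$
So $s_{\rho'}$ preserves the mirror of $\rho$. Hence this mirror is orthogonal to all the others, which happens only in types $\tA_1$ and $\tD_2$.

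In these two types $E=E'\oplus E''$, and after rescaling $F=\prod_\pm(1+(|y'|\pm|y''|)^2)$. The two cases above show that each coordinate vector of $E$ lies in $E'$ or in $E''$. This gives \eqref{fs2}.
\end{proof}

\bigskip

\begin{center}
\textbf{Appendix A}

\textbf{Isoparametric submanifolds}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

A submanifold of a Euclidean space is \emph{isoparametric} if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. Let $M\subset E$ be compact, connected and isoparametric, of codimension $r$, and contained in a sphere centred at the origin. Statements (I1)--(I4) are due to Terng \cite{Terng}; see also \cite[Chapter 6]{PT}. They are usually stated for full submanifolds, and the general case follows by splitting off the constant normal directions.

\begin{itemize}
\item[(I1)] There is a global parallel orthonormal normal frame $N_1,\dots,N_r$, and $x=\sum a_jN_j(x)$ on $M$ with constant $a$. Put $\pi_t(x)=\sum t_jN_j(x)$. There are finitely many pairwise non-proportional linear forms $\rho$ on $\R^r$, and an orthogonal decomposition $TM=\bigoplus E_\rho$ into \emph{curvature distributions} of ranks $m_\rho\geq1$, such that $d\pi_t$ is multiplication by $\rho(t)/\rho(a)$ on $E_\rho$.

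\item[(I2)] The reflections $s_\rho$ in the \emph{mirrors} $\ker\rho$ generate a finite group $W$, which has no other reflections and permutes the mirrors, preserving multiplicities. The \emph{parallel submanifolds} $\pi_t(M)$ partition $E$, and $\pi_t(M)$ meets each normal space of $M$ in the orbit $Wt$. If $t$ lies on no mirror, then $\pi_t(M)$ is isoparametric with the same normal spaces, and its points are called \emph{regular}. The other points form a set of codimension at least two.

\item[(I3)] The distribution $E_\rho$ is integrable. Its leaf through $x$ is a round sphere contained in the sum of $E_\rho(x)$ and the normal space at $x$. This sphere contains the point $s_\rho x$ of that normal space, and $E_{\rho'}(s_\rho x)=E_{s_\rho\rho'}(x)$.

\item[(I4)] For every $W$-invariant polynomial $f$ on $\R^r$ there is a polynomial on $E$, of the same degree, which equals $f(t)$ on $\pi_t(M)$.
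\end{itemize}

By (I1) and (I2), the map $(x,t)\mapsto\pi_t(x)$ is a diffeomorphism from the product of $M$ and an open chamber of $W$ onto the regular set. The spectral values are the coordinates $t$ of its inverse. So at regular points
\begin{equation}\label{hess}
\nabla a_j=N_j,\qquad(\Hess a_j)N_i=0,\qquad \Hess a_j=\frac{\partial_j\rho}{\rho(a)}\,I\ \text{ on }E_\rho,
\end{equation}
and for $W$-invariant $f\ge0$,
\begin{equation}\label{weyl}
\int_Ef(a(x))\,dx=C\int_{\R^r}f(t)\prod_\rho|\rho(t)|^{m_\rho}\,dt .
\end{equation}

The following results make the list of blocks explicit. Apart from the splitting statement, which we used for types $\tA_1$ and $\tD_2$, they are needed only for Table 1.

\begin{itemize}
\item[(I5)] The manifold $M$ splits as a product according to the irreducible factors of $W$, and the subspace fixed by $W$ splits off \cite{Terng}. Suppose that $W$ is irreducible and fixes no nonzero vector.
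\begin{itemize}
\item[--] If $r=1$, then $M$ is a round sphere.
\item[--] If $W=\tA_2$, then $M$ is an orbit of traceless Hermitian $3\times3$ matrices over $\R$, $\C$, $\mathbb H$ or $\mathbb O$ \cite{Cartan}.
\item[--] If $W=\tB_2$, then $M$ is a level set in a sphere of a Cartan-M\"unzner quartic, that is, a quartic form $\Phi$ with $|\nabla\Phi|^2=16|x|^6$ whose Laplacian is a multiple of $|x|^2$ \cite{Munzner}. It is either of Clifford type \cite{FKM}, with $\Phi=\pm\left(|x|^4-2\sum(x\cdot P_ix)^2\right)$, or homogeneous with multiplicities $(2,2)$ or $(4,5)$; see \cite{Chi} and the references there.
\item[--] If $r\ge3$, then $M$ is a principal orbit of the isotropy representation of an irreducible symmetric space \cite{Thorbergsson, Dadok}.
\end{itemize}
\end{itemize}

\end{document}
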